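# Exponential Weights over Non-Commuting Smoothers: A Logarithmic Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential weighting combines $M$ estimators through a softmax of their unbiased risk estimates. In Gaussian regression with unit noise variance, a constant temperature is known to bring the combined risk within $O(\log M)$ of the best individual risk, provided the estimators are projections or commuting smoothers. Dalalyan and Salmon (2012) left the non-commuting case open.

This paper settles that case. The aggregate is treated as a soft prototype layer, whose loss splits into an average of individual losses and a separation term. The separation term and a free energy are then weighed together against the cost of data-dependent weights.

No constant temperature works, even for one fixed pair of $3\times3$ kernel ridge smoothers. When the best individual risk is at most $R$, the critical temperature is $T_c=\log(M^2R)$, with sharp leading constant. For $R\ge\log M$, the worst-case excess risk at the best temperature has exact order
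$$\min\{T_c\log M,\ R^{1/4}(\log M)^{3/4}\}.$$
Exponential weighting is therefore suboptimal in expectation for general linear smoothers, although a logarithmic temperature restores an oracle inequality with leading constant one.

**Keywords:** aggregation; exponential weights; linear smoothers; oracle inequalities; prototype layers; temperature

## 1. Introduction

### 1.1 The problem: the known guarantee needs a common eigenbasis

A statistician observes $Y=f+\xi$, with $\xi\sim\mathcal N(0,I_n)$, and has $M$ estimators $\hat f_j=A_jY+b_j$. Each has a risk $R_j$ and an unbiased risk estimate $r_j$. The exponentially weighted aggregate (EWA) at temperature $T$, with prior $\pi$, is
$$\hat f=\sum_jq_j\hat f_j,\qquad q_j\propto\pi_je^{-r_j/T}.$$
For noise variance $\sigma^2$, all risks and temperatures are to be read in units of $\sigma^2$.

The standard guarantee is
$$\mathbb E\|\hat f-f\|^2\le\min_j\{R_j+T\log(1/\pi_j)\}.\tag{1}$$
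It holds for orthogonal projections when $T\ge4$ [2], and for commuting positive semidefinite matrices when $T\ge8$ [3, Theorem 1(i)].

Many natural dictionaries are of neither kind. Ridge smoothers built from different kernels or different features do not generally commute. Directly after their theorem, Dalalyan and Salmon point out that it leaves non-commuting matrices open, and they name convex combinations of projections as an example. Does (1) hold there at some larger temperature? If not, what replaces it?

### 1.2 The approach: the aggregate as a prototype layer

The prototype layer of DDCL-INCRT [1] weights its prototypes by a softmax of negative squared distances and returns their weighted mean. The EWA is such a layer, with prototypes that move with the input. Two ingredients of the analysis in [1] are carried over.

**The separation term.** The weighted loss of the prototypes exceeds the loss of their mean by their weighted variance $V$. This is the gain from averaging. The proofs of (1) show that it pays, for every value of $Y$, for the dependence of the weights on the data.

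**The free energy.** As in [1], the competing effects are recorded in a single potential. Here the potential $Z$ measures how far the soft minimum of the risk estimates lies below the estimate of the best estimator. The proofs of (1) use only $Z\ge0$.

**Their combination.** Without commutation, the antisymmetric part of $A_iA_j$ creates a cost that $V$ cannot pay. Two further integrations by parts charge this cost to $Z$. The charge succeeds except when one of $M$ Gaussian variables exceeds about $\sqrt T$. A remainder $\sqrt R\,Me^{-T/2}$ results, and an explicit dictionary shows that its exponent is correct.

### 1.3 Contributions

There are three sets of results.

**A fixed pair.** For any two linear estimators, the temperatures at which the excess risk is bounded over all signals are determined exactly (Theorem 1). For some pairs of kernel ridge smoothers there is no such temperature.

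**A guarantee without commutation.** An oracle inequality with leading constant one is proved for the unmodified EWA, for all affine contractions, priors and temperatures (Theorem 2).

**The worst case.** A matching lower bound is proved with symmetric smoothers (Theorem 3). The critical temperature and the best attainable rate follow (Corollary 2).

**Scope.** The results concern expected squared loss, finite dictionaries, white Gaussian noise and deterministic temperatures. The upper and lower bounds differ by constants and by a factor $1+\varepsilon$ in one exponent.

### 1.4 How to read this paper

Section 2 reviews earlier work. Part I fixes notation and treats pairs. Part II proves the upper bound and Part III the lower bound. The three main proofs are independent of one another.

*Table 1. Provenance of the ingredients.*

| Ingredient | Status | Source |
|---|---|---|
| Loss decomposition | Inherited | [2, 9]; prototype form in [1] |
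| Stein formula for the aggregate | Inherited | [2, 3, 7] |
| Control of quadratic noise by separation | Adapted | [6] |
| Integration by parts along unit normals | Adapted | [14, 15] |
| Critical temperature of a pair | New | Theorem 1 |
| Oracle inequality without commutation | New | Theorem 2 |
| Matching lower bound | New | Theorem 3 |

## 2. Related Work

### 2.1 Exponential weights in Gaussian regression

Stein's formula [8] was applied to mixtures of estimators by George [7] and to mixtures of projections by Leung and Barron [2]. Dalalyan and Salmon [3] reach some non-commuting families by changing the procedure. One variant adjusts the risk estimates and incurs an additional bias term. Another symmetrises the estimators and requires a trace condition.

Dai et al. [4] and Montuelle and Le Pennec [5] obtain bounds in probability for exponential weights, with a leading constant above one or with additional penalties. None of these results decides whether (1) holds for the original procedure.

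### 2.2 Penalised aggregation and selection

Bellec [6], building on $Q$-aggregation [4, 10], attains excess risk $O(\log M)$ for arbitrary affine contractions by solving a penalised convex program. This is the benchmark against which the EWA is measured below. Selecting the smallest risk estimate is known to lose a square-root term [11], and exponential weights are known to be suboptimal in deviation [10]. The present lower bounds hold in expectation and at every temperature.

### 2.3 Temperature in random design

For fixed functions under random design, low temperatures are suboptimal [12]. Large constant temperatures were recently shown to be optimal in expectation [13]. Theorem 3 shows that the corresponding statement is false for linear smoothers fitted and aggregated on the same data.

### 2.4 Prototype layers and Gaussian geometry

The loss decomposition central to [1] is also the ambiguity decomposition of ensembles [9]. In [1] its first term is written as the squared distance to the nearest prototype. The exact identity, used here, has the weighted mean in that position.

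Lemma 5 is modelled on bounds for the Gaussian surface area of convex sets [14], in particular Nazarov's bound for polytopes, presented in [15].

# Part I: The Aggregation Layer

This part derives the risk identity and uses it to resolve the case of two estimators.

## 3. Setup and Notation

*Table 2. Assumptions. Each is in force only where it is cited.*

| Label | Meaning | Used in |
|---|---|---|
| (A1) | Every $A_j$ has operator norm at most $1$ | Theorem 2 |
| (A2) | $A_j=A_j^\top$, $0\preceq A_j\preceq I$, $b_j=0$ | Theorem 3 |
| (A3) | $M=2$, $b_1=b_2=0$ | Theorem 1 |

### 3.1 Risk and regret

A dictionary is a finite list of affine estimators, with repetitions allowed. Priors have positive weights, $T>0$ and $M\ge2$. Put
$$B_j=I-A_j,\quad z_j=Y-\hat f_j,\quad \ell_j=\|\hat f_j-f\|^2,\quad r_j=\|z_j\|^2+2\operatorname{tr}A_j-n.$$
Then $R_j=\mathbb E\ell_j=\mathbb Er_j$. Write $R_{\min}=\min_jR_j$. The *regret* is $\mathbb E\|\hat f-f\|^2-R_{\min}$.

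Let $\mathcal R(T,M,R)$ be the supremum of the regret under the uniform prior. It is taken over all dimensions, signals and dictionaries of size at most $M$ that satisfy (A1) and $R_{\min}\le R$. Let $\mathcal R_{\rm sym}\le\mathcal R$ be the same supremum under (A2). Define
$$\Psi_\varepsilon(T,M)=\min\Big\{\frac{\sqrt{\log M}}{1+T},\ Me^{-(1+\varepsilon)T/2}\Big\}.$$

The standard normal density is $\varphi$, and the logistic function is $\Lambda(s)=1/(1+e^{-s})$. The letters $c,C$ denote positive universal constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

### 3.2 The risk identity

For families of vectors, write $\bar x=\sum_jq_jx_j$ and
$$\operatorname{Cov}_q(x,y)=\sum_jq_j\langle x_j,y_j\rangle-\langle\bar x,\bar y\rangle=\sum_{i<j}q_iq_j\langle x_i-x_j,y_i-y_j\rangle.$$
The separation term is $V=\operatorname{Cov}_q(z,z)=\sum_jq_j\|\hat f_j-\hat f\|^2$.

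Stein's identity states that $\mathbb E\langle\xi,F\rangle=\mathbb E\operatorname{div}F$. It applies to every vector field below, since each is smooth and has polynomial growth together with its derivatives.

**Lemma 1 (Decomposition and risk identity).** For every $x\in\mathbb R^n$,
$$\|x-\hat f\|^2=\sum_jq_j\|x-\hat f_j\|^2-V.\tag{2}$$
Moreover,
$$\mathbb E\|\hat f-f\|^2=\mathbb E\Big[\bar r-V+\frac2T\operatorname{Cov}_q(\nabla r,z)\Big].\tag{3}$$

*Proof.* Expanding each square around $\hat f$ gives (2). Differentiating the softmax gives
$$\sum_j\langle\nabla q_j,x_j\rangle=-\frac1T\operatorname{Cov}_q(\nabla r,x).\tag{4}$$
Hence $\operatorname{div}\hat f=\sum_jq_j\operatorname{tr}A_j+\operatorname{Cov}_q(\nabla r,z)/T$. By Stein's identity the risk equals $\mathbb E[\|Y-\hat f\|^2+2\operatorname{div}\hat f-n]$. Apply (2) with $x=Y$. ∎

## 4. The Critical Temperature of a Pair

Two estimators share the weight only where their risk estimates are close. For large signals, this region lies near a quadratic cone. Under (A3), put
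$$D=B_2-B_1,\qquad H=B_2^\top B_2-B_1^\top B_1,$$
$$T^*=\sup\Big\{\frac{4\langle Hy,Dy\rangle}{\|Dy\|^2}:\ y^\top Hy=0,\ Dy\ne0\Big\},$$
with $T^*=0$ if the set is empty.

### 4.1 Preliminary lemma

The following form of Finsler's lemma is known [16].

**Lemma 2 (Domination on a cone).** Let $H$ be symmetric and indefinite. If a quadratic form $K$ is non-positive on $\{y^\top Hy=0\}$, then there is a real $\lambda$ with $K(y)\le\lambda\,y^\top Hy$ for all $y$.

*Proof.* Take $x^\top Hx=1$ and $y^\top Hy=-1$. The equation $(x+sy)^\top H(x+sy)=0$ has two roots with product $-1$. The distribution on these roots with mean zero has second moment one. Averaging $K(x+sy)\le0$ over it gives $K(x)\le-K(y)$. Take $\lambda=\sup\{K(x):x^\top Hx=1\}$. ∎

### 4.2 Main theorem

**Theorem 1 (Exact threshold for a pair).** Assume (A3) and fix a prior. The regret is bounded above over all $f\in\mathbb R^n$ if and only if $T\ge T^*$. For $T<T^*$, it grows at least linearly in $\|f\|$ along a half-line of signals.

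*Proof.* Let $d=r_2-r_1=Y^\top HY-2\operatorname{tr}D$ and
$$K(y)=\frac4T\langle Hy,Dy\rangle-\|Dy\|^2.$$
By (3), the risk is $\mathbb E[\bar r+q_1q_2K(Y)]$. Also $q_2=\Lambda(\log(\pi_2/\pi_1)-d/T)$.

*Step 1 ($T\ge T^*$).* There is a constant $\lambda$ with $K(y)\le\lambda|y^\top Hy|$. For indefinite $H$ this follows from Lemma 2. For semidefinite $H$ it follows from
$$K(y)\le4\|Hy\|^2/T^2\le4\|H\|\,|y^\top Hy|/T^2.$$
Both $q_1q_2|Y^\top HY|$ and $\bar r-\min(r_1,r_2)$ are bounded functions of $d$. Since $\mathbb E\min(r_1,r_2)\le R_{\min}$, the regret is bounded above.

*Step 2 ($T<T^*$).* Choose $y$ with $y^\top Hy=0$ and $K(y)>0$. Then $Hy\ne0$, so $y$ can be scaled to make $v=2Hy$ a unit vector. Fix $a>0$, take $f=sy+av$ and let $s\to\infty$. With $\zeta=av+\xi$ and $g=\langle v,\xi\rangle$,
$$d=s(a+g)+\zeta^\top H\zeta-2\operatorname{tr}D.$$
The regret is at least $\mathbb E[q_2d+q_1q_2K(Y)]$. The first term satisfies
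$$\mathbb E[q_2d]\ge-s\,\mathbb E(-g-a)_+-O(1)\ge-s\varphi(a)/a^2-O(1).$$
For the second, $K(Y)\ge s^2K(y)/2-O(\|\zeta\|^2)$.

Condition on the component of $\xi$ orthogonal to $v$, and substitute $g=-a+x/s$. For fixed $x$, the value $d$ converges to $x$ plus a constant. Since $\int\Lambda'=1$, Fatou's lemma gives $\liminf s\,\mathbb E[q_1q_2]\ge T\varphi(a)$. Therefore
$$\liminf_{s\to\infty}\frac{\text{regret}}s\ge\varphi(a)\Big(\frac{TK(y)}2-\frac1{a^2}\Big),$$
which is positive for large $a$. ∎

**Remark 1 (The antisymmetric obstruction).** For symmetric matrices,
$$H=(B_1+B_2)D+(A_2A_1-A_1A_2).$$
Under (A2), the first summand contributes at most $8$ to the ratio defining $T^*$. Any excess comes from the commutator.

## 5. Illustrative Examples

### 5.1 Example 1: commuting smoothers

Let $A_1=\operatorname{diag}(a,0)$ and $A_2=\operatorname{diag}(0,a)$, with $0<a\le1$. Then $H=(2-a)D$ and the vector $(1,1)$ lies on the cone, so $T^*=8-4a$. Taking $a=1$ and $a\to0$ shows that the constants $4$ of [2] and $8$ of [3] cannot be lowered.

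### 5.2 Example 2: a pair for which every temperature fails

Let
$$A_1=\frac14\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\qquad A_2=\frac14\begin{pmatrix}2&1&0\\1&2&-1\\0&-1&2\end{pmatrix}.$$
Both have eigenvalues $1/2$ and $(2\pm\sqrt2)/4$. Each is therefore a convex combination of orthogonal projections. Each is also the ridge smoother of the positive definite kernel matrix $A_j(I-A_j)^{-1}$.

For $y=(-a,1,0)$,
$$Dy=(0,0,\tfrac12),\qquad Hy=(0,0,\tfrac{a+4}8),\qquad y^\top Hy=0.$$
The ratio defining $T^*$ equals $a+4$, so $T^*=\infty$. Thus (1) fails at every temperature, even after any constant is added to its right-hand side. This answers the question of [3] in the negative.

# Part II: Theoretical Guarantees

Example 2 needs ever larger signals as the temperature rises. This part shows that they must be exponentially large.

## 6. An Oracle Inequality without Commutation

Assume (A1). Let the index $o$ attain
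$$R_\pi=\min_j\{R_j+T\log(1/\pi_j)\}.$$
Define the relative scores and the free energy by
$$d_j=r_j-r_o+T\log(\pi_o/\pi_j),\qquad \delta_j=\mathbb Ed_j\ge0,\qquad Z=T\log\sum_je^{-d_j/T}\ge0.$$
Then $d_j=-Z-T\log q_j$ and $\nabla Z=-\overline{\nabla d}$. The entropy of $q$ is at most $\log M$, and its relative entropy with respect to $\pi$ is non-negative. Hence
$$\bar d\le T\log M,\qquad \mathbb E\bar r\le R_\pi-\mathbb EZ.\tag{5}$$

Put $\beta_j=B_jf-b_j$, so that $z_j=\beta_j+B_j\xi$ and $R_j=\|\beta_j\|^2+\|A_j\|_F^2$. Then
$$d_j=\delta_j+\langle c_j,\xi\rangle+\xi^\top H_j\xi-\operatorname{tr}H_j,\qquad\nabla d_j=c_j+h_j,$$
where
$$c_j=2(B_j^\top\beta_j-B_o^\top\beta_o),\qquad H_j=B_j^\top B_j-B_o^\top B_o,\qquad h_j=2H_j\xi.$$
Since $\|B_j\|\le2$ and $R_j\le R_\pi+\delta_j$,
$$\|H_i-H_j\|\le4,\qquad\|H_i-H_j\|_F\le4\|A_i-A_j\|_F,\qquad\|c_j\|^2+\|H_j\|_F^2\le64(R_\pi+\delta_j).\tag{6}$$

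Finally, let $\nu_j=c_j/\|c_j\|$, with $\nu_j=0$ if $c_j=0$, and set
$$N=\sum_jq_j\|c_j\|,\qquad G_1=\max_j|\langle\nu_j,\xi\rangle|,\qquad G_2=\tfrac18\max_{i,j}|\langle h_i,\nu_j\rangle|.$$
The variables $G_1$ and $G_2$ are maxima of the absolute values of $M$ and $M^2$ centred Gaussians, each of variance at most one.

### 6.1 Preliminary lemmas

**Lemma 3 (Uniform fluctuations).** There is a random variable $\Omega\ge0$, with $\|\Omega\|_p\le C(p+\log M)$ for all $p\ge1$, such that:

1. $\|h_i-h_j\|^2\le C(\|z_i-z_j\|^2+\Omega)$ for all $i,j$;
2. $Z\le T\log M+C(\sqrt{R_\pi\Omega}+\Omega)$;
3. $N^2\le C(R_\pi+T\log M+\Omega)$;
4. $\bar\ell\le R_\pi+4T\log M+C(\sqrt{R_\pi\Omega}+\Omega)$.

*Proof.* Let $P=\langle a,\xi\rangle+\xi^\top Q\xi-\operatorname{tr}Q$ with $Q$ symmetric, and let $v=\|a\|^2+\|Q\|_F^2$. Diagonalising $Q$ gives
$$\log\mathbb Ee^{\lambda P}\le\frac{\lambda^2v}{1-2|\lambda|\|Q\|}\qquad\text{when }2|\lambda|\|Q\|<1.$$
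By Chernoff's bound [17, Section 2.4], the inequality
$$|P|\le2\sqrt{vx}+2\|Q\|x\tag{7}$$
fails with probability at most $2e^{-x}$.

Let $\Omega$ be the least $x\ge0$ for which (7) holds for the centred versions of all the variables $d_j$, $\ell_j$, $\|z_i-z_j\|^2$ and $\|h_i-h_j\|^2$. Then $\mathbb P(\Omega>x)\le8M^2e^{-x}$, which gives the moment bound.

A variable $\|a+L\xi\|^2$ with mean $\mu$ has $v\le4\|L\|^2\mu$. Each of the last three kinds of variable therefore lies within $C(\sqrt{\mu\Omega}+\Omega)$ of its mean $\mu$. By (6),
$$\mathbb E\|h_i-h_j\|^2\le64\|A_i-A_j\|_F^2\le64\,\mathbb E\|z_i-z_j\|^2,$$
and item 1 follows.

With $F=\sqrt{R_\pi\Omega}+\Omega$, (6) and (7) also give
$$d_j\ge\delta_j/2-CF,\qquad\ell_j\le R_\pi+2\delta_j+CF.$$
The first inequality gives item 2. Together with (5), it gives $\bar\delta\le2T\log M+CF$. Item 4 follows, and so does item 3, because $N^2\le64(R_\pi+\bar\delta)$. ∎

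**Lemma 4 (The cost left unpaid by separation).** There is a universal $C_1\ge1$ such that, for $T\ge C_1$,
$$\mathbb E\|\hat f-f\|^2\le R_\pi-\mathbb EZ+\frac{1+C_1/T}{T}\,\mathbb E[NG_1]+C\log M.$$

*Proof.* Fix a pair $i,j$. Write $z=z_i-z_j$, $h=h_i-h_j$, $g=(\nabla d_i-\nabla d_j)/T$ and $\eta=C_1/T\le1$. Then $c_i-c_j=Tg-h$. Maximising over $g$ gives
$$
\begin{aligned}
-\|z\|^2+2\langle g,z\rangle-\frac{1+\eta}T\langle g,Tg-h\rangle
&\le-\|z\|^2+\frac1{1+\eta}\Big\|z+\frac{1+\eta}{2T}h\Big\|^2\\
&\le\frac1T\Big(-\frac{C_1}4\|z\|^2+\frac3{2C_1}\|h\|^2\Big).
\end{aligned}
$$
The second step uses $\|x+y\|^2\le(1+\eta/2)\|x\|^2+(1+2/\eta)\|y\|^2$. By Lemma 3(1), the last expression is at most $C\Omega$ once $C_1$ is large enough.

Summing with weights $q_iq_j$ yields
$$-V+\frac2T\operatorname{Cov}_q(\nabla d,z)\le\frac{1+\eta}{T^2}\operatorname{Cov}_q(\nabla d,c)+C\Omega.$$
The vectors $c_j$ are deterministic. Thus (4) and Stein's identity give
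$$\frac1T\,\mathbb E\operatorname{Cov}_q(\nabla d,c)=-\mathbb E\langle\xi,\bar c\rangle\le\mathbb E[NG_1].$$
Insert these bounds and (5) into (3). ∎

**Lemma 5 (The free energy controls the slopes).**
$$\mathbb EN\le\mathbb E\big[(Z+T)(G_1+16G_2/T)\big].$$

*Proof.* Apply Stein's identity to the field $(Z+T)\bar\nu$. By (4),
$$
\begin{aligned}
-\mathbb E[(Z+T)\langle\xi,\bar\nu\rangle]
&=\mathbb E\Big[\langle\overline{\nabla d},\bar\nu\rangle+\frac{Z+T}T\operatorname{Cov}_q(\nabla d,\nu)\Big]\\
&=\mathbb E\Big[\sum_jq_j\langle\nabla d_j,\nu_j\rangle+\frac ZT\operatorname{Cov}_q(\nabla d,\nu)\Big].
\end{aligned}
$$
The left-hand side is at most $\mathbb E[(Z+T)G_1]$. The sum on the right is at least $N-8G_2$.

By Cauchy–Schwarz, $\langle c_i-c_j,\nu_i-\nu_j\rangle\ge0$, so $\operatorname{Cov}_q(c,\nu)\ge0$. Also $|\operatorname{Cov}_q(h,\nu)|\le16G_2$. Since $Z\ge0$, rearranging proves the claim. ∎

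### 6.2 Main theorem

**Theorem 2 (Oracle inequality for affine contractions).** Under (A1), for every prior and every $T>0$,
$$\mathbb E\|\hat f-f\|^2\le R_\pi+T+C\log M+C\sqrt{R_\pi}\,\Psi_0(T,M).$$
Consequently,
$$\mathcal R(T,M,R)\le T\log(eM)+C\log M+C\sqrt R\,\Psi_0(T,M).\tag{8}$$

*Proof.* Put $T_0=2(C_1+32)$.

*Step 1 (Low temperature).* For $T\le T_0$, one has $\Psi_0\ge c\sqrt{\log M}$. By (2) the risk is at most $\mathbb E\bar\ell$, and Lemma 3(4) gives the claim. Assume $T>T_0$ from now on.

*Step 2 (First term of $\Psi_0$).* Lemma 3(3) and $\|G_1\|_2\le C\sqrt{\log M}$ give
$$\frac2T\,\mathbb E[NG_1]\le\frac{C\sqrt{R_\pi\log M}}T+C\log M.$$
By Lemma 4, the theorem holds with $\sqrt{\log M}/(1+T)$ in place of $\Psi_0$. If $x=\log M-T/2\ge0$, this quantity is at most $1+\sqrt x\le2Me^{-T/2}$, and nothing more is needed. Assume therefore that $M<e^{T/2}$.

*Step 3 (Cancelling the free energy).* Define $t>0$ by
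$$t^2=\frac T{(1+C_1/T)(1+32/T)},$$
so that $T/2\le T-C_1-32\le t^2\le T$. Let $J=(G_1-t)_++(G_2-2t)_+$. Then $NG_1\le tN+NJ$, and Lemma 5 gives
$$\mathbb EN\le t(1+32/T)\,\mathbb E(Z+T)+\mathbb E[(Z+T)J].$$
When these bounds are inserted into Lemma 4, the terms in $\mathbb EZ$ cancel:
$$\mathbb E\|\hat f-f\|^2\le R_\pi+T+C\log M+\frac2T\,\mathbb E\big[(N+t(Z+T))J\big].\tag{9}$$

*Step 4 (The tail).* Apply Hölder's inequality with exponents $p=T$ and $p'=T/(T-1)\le2$. Since $\|\Omega\|_p\le CT$, Lemma 3 gives
$$\frac1T\|N+t(Z+T)\|_p\le C(\sqrt{R_\pi}+\sqrt T\log M).$$
For a standard normal $g$ and $1\le a\le2\sqrt T$,
$$\|(|g|-a)_+\|_{p'}\le\Big(2\varphi(a)\int_0^\infty x^{p'}e^{-ax}\,dx\Big)^{1/p'}\le\frac Cae^{-a^2/2}.$$
Using $M<e^{T/2}$ and $t^2\ge T-C$, it follows that
$$\|J\|_{p'}\le\frac Ct\big(Me^{-t^2/2}+M^2e^{-2t^2}\big)\le\frac{CMe^{-T/2}}{\sqrt T}.$$
The last term of (9) is thus at most $C\sqrt{R_\pi}\,Me^{-T/2}+C\log M$. Together with Step 2, this proves the first statement.

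For the uniform prior, $R_\pi\le R+T\log M$ and $\sqrt{T\log M}\,\Psi_0\le\log M$. The resulting bound increases with $M$, so (8) follows. ∎

**Corollary 1 (A temperature valid for every signal).** Assume (A1), let the prior be uniform, and let the dictionary contain the estimator $Y$. At $T=\log(M^2n)$, the regret is at most $T(\log M+C)$ for every $f$.

*Proof.* The estimator $Y$ has risk $n$. Apply (8) with $R=n$. ∎

# Part III: The Worst Case

It remains to show that the tail event in the proof of Theorem 2 is a real loss. The construction has one reference estimator and many rivals, each of which is selected only rarely. When a rival is selected, it is on average worse than the reference.

## 7. The Matching Lower Bound

All priors in this section are uniform.

### 7.1 Preliminary lemmas

**Lemma 6 (Products and the entropy cost).** For every integer $k\ge1$,
$$\mathcal R_{\rm sym}(T,M^k,kR)\ge k\,\mathcal R_{\rm sym}(T,M,R).$$
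Moreover, $\mathcal R_{\rm sym}(T,M,0)\ge c(1+T)\log M$.

*Proof.* Take $k$ copies of a signal and all block-diagonal matrices $A_{j_1}\oplus\dots\oplus A_{j_k}$. The risk estimates add, so the weights factorise and the aggregate acts block by block. Both $R_{\min}$ and the regret add.

For the second statement take $f=0$. With $n=1$ and the dictionary $\{0,Y\}$, the weight of $Y$ is at least $1/2$ whenever $Y^2\ge2$. The regret is therefore at least a universal constant. Products give $c\log M$.

Next take $n=\lfloor\frac12T\log M\rfloor$, if this is positive. Use the estimator $0$ and $M-1$ copies of $Y$. The risk estimate of each copy exceeds that of $0$ by at most $2n$. The copies thus have total weight at least $1/3$, and the regret is at least $n/9$. The larger of the two bounds gives the claim. ∎

**Lemma 7 (Rarely selected rivals).** Let $S\ge t^5$ and $0<T\le t^2$. Put $\alpha=\varphi(t)/t$, and let $m\ge1$ be an integer with $p=m\alpha\le1$. As $t\to\infty$, uniformly in $S$, $T$ and $m$,
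$$\mathcal R_{\rm sym}(T,m+1,64S^2)\ge\frac{Sp}t\Big(1-p-\frac T{t^2}-o(1)\Big).$$

*Proof.* All $O$ and $o$ terms below are uniform.

*Step 1 (The dictionary).* Let $u,w,e_1,\dots,e_m$ be an orthonormal basis of $\mathbb R^{m+2}$. For a parameter $\theta\in[0,t^{-4}]$, set
$$A_0=\tfrac12(uu^\top+ww^\top)-\tfrac14(uw^\top+wu^\top),$$
$$A_j=A_0+\tfrac14(e_jw^\top+we_j^\top)+\tfrac12e_je_j^\top+\theta uu^\top\qquad(1\le j\le m).$$
The nonzero eigenvalues lie in $[\frac{2-\sqrt2}4,\frac{2+\sqrt2}4+\theta]$, so (A2) holds for large $t$.

Take $f=\rho u+\omega w$, with $\omega=4S/t^2$ and $\rho=8S-4\omega$. Then $R_0\le36S^2+1\le64S^2$.

Write $Y=Xu+Ww+\sum_j\xi_je_j$, with $X=\rho+\xi_u$ and $W=\omega+\xi_w$. Direct calculation gives
$$\Delta_j:=\hat f_j-\hat f_0=\theta Xu+\tfrac14\xi_jw+(\tfrac14W+\tfrac12\xi_j)e_j,$$
$$d_j:=r_j-r_0=Q(X,W)-\tfrac18(X+4W)\xi_j-\tfrac{11}{16}\xi_j^2,$$
$$\ell_j-\ell_0=d_j+2\langle\xi,\Delta_j\rangle-1-2\theta,$$
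where
$$Q(X,W)=\tfrac1{16}W^2-\theta X(X+\tfrac12W)+\theta^2X^2+1+2\theta.$$
At $\theta=0$, $Q(\rho,\omega)=S^2/t^4+1>St$. At $\theta=t^{-4}$ it is negative for large $t$. Fix $\theta$ so that $Q(\rho,\omega)=St$.

*Step 2 (Truncation).* Let $\mathcal E$ be the event that every noise coordinate has absolute value at most $S^{1/4}$. For large $t$, $\log(m+2)\le t^2$, while $\sqrt S\ge t^{5/2}$. Hence $\mathbb P(\mathcal E^c)\le e^{-\sqrt S/3}$. Since $\|\ell_0\|_2\le CS^2$, both $\mathbb P(\mathcal E^c)$ and $\mathbb E[\ell_0;\mathcal E^c]$ are $o(\alpha)$. It therefore suffices to bound $\|\hat f-f\|^2-\ell_0$ from below on $\mathcal E$.

*Step 3 (Estimates on $\mathcal E$).* Define
$$x_j=t(\xi_j-t),\qquad s_j=-d_j/T,\qquad\kappa=Tt/S\le t^{-2},\qquad\tau=C_2(1+|\xi_u|+|\xi_w|)/t,$$
where $C_2$ is a large universal constant.

The gradient of $Q$ at $(\rho,\omega)$ is $O(S/t^2)$, and its Hessian is bounded. On $\mathcal E$, a product of two noise coordinates has absolute value at most $\sqrt S\le S/t^2$. Step 1 therefore gives
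$$|\kappa s_j-x_j|\le\tau,\qquad\frac{\partial s_j}{\partial x_j}=\frac{1+o(1)}\kappa,\tag{10}$$
$$\ell_j-\ell_0\ge\frac St\big(2-(1-2t^{-2})x_j-2\tau\big)\ge\frac St\big(2-(x_j)_+-2\tau\big).$$

The separation term is computed coordinate by coordinate:

- Coordinate $e_j$ contributes $q_j(1-q_j)(W/4+\xi_j/2)^2$, where $W/4+\xi_j/2=(1+o(1))S/t^2$.
- Coordinate $u$ contributes $\theta^2X^2q_0(1-q_0)$. Here $\theta X=o(S/t^2)$ and $q_0(1-q_0)\le\sum_{j\ge1}q_j(1-q_j)$.
- Coordinate $w$ contributes at most $\sqrt S\sum_{j\ge1}q_j$.

By (2), on $\mathcal E$,
$$\|\hat f-f\|^2-\ell_0\ge\frac St\sum_{j\ge1}q_j\big(2-(x_j)_+-3\tau\big)-(1+o(1))\frac{S^2}{t^4}\sum_{j\ge1}q_j(1-q_j).\tag{11}$$

*Step 4 (The negative terms).* The $x_j$ are independent of one another and of $\tau$. Their density is $\alpha e^{-x-x^2/(2t^2)}\le\alpha e^{-x}$. Moreover, $q_j=\Lambda(s_j-\Gamma_j)$, where
$$\Gamma_j=\log\Big(1+\sum_{i\ne0,j}e^{s_i}\Big)\ge0$$
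does not depend on $x_j$. Also $\mathbb Ee^\tau\to1$ and $\mathbb E[\tau e^\tau]\to0$.

First, $\mathbb E[q_j(x_j)_+]\le\alpha$. Second, (10) gives $q_j\le\Lambda((x_j+\tau)/\kappa)$ on $\mathcal E$, so
$$\mathbb E[q_j\tau;\mathcal E]\le\alpha\,\mathbb E[\tau e^\tau]\int_{\mathbb R}\Lambda(x/\kappa)e^{-x}\,dx=o(\alpha).$$
Third, condition on all coordinates except $\xi_j$, and change variables from $x_j$ to $s_j$ using (10). Since $\Gamma_j\ge0$,
$$\mathbb E[q_j(1-q_j);\mathcal E]\le(1+o(1))\,\alpha\kappa\,\mathbb Ee^\tau\int_{\mathbb R}\Lambda'(s)e^{-\kappa s}\,ds=(1+o(1))\,\alpha\kappa.$$

*Step 5 (The positive term).* Suppose that $\mathcal E$ holds, $\tau\le t^{-1/2}$ and $\max_jx_j\ge2t^{-1/2}$. Then $\max_js_j\ge t^{3/2}$, so $\sum_{j\ge1}q_j\ge\Lambda(t^{3/2})=1-o(1)$.

Now $\mathbb P(\tau\le t^{-1/2})\to1$, and each event $\{x_j\ge2t^{-1/2}\}$ has probability $(1-o(1))\alpha$. Independence and Bonferroni's inequality give
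$$\mathbb E\Big[\sum_{j\ge1}q_j;\mathcal E\Big]\ge p\big(1-p/2-o(1)\big).$$
Taking expectations in (11), the risk exceeds $R_0$ by at least
$$\frac{Sp}t\Big((2-p)-1-\frac T{t^2}-o(1)\Big).$$
Since $R_{\min}\le R_0$, the lemma follows. ∎

### 7.2 Main theorem

**Theorem 3 (Lower bound for symmetric smoothers).** For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, for all $T>0$, $M\ge2$ and $R\ge0$,
$$\mathcal R_{\rm sym}(T,M,R)\ge c_\varepsilon\big[(1+T)\log M+\sqrt R\,\Psi_\varepsilon(T,M)\big].$$

*Proof.* Constants in this proof may depend on $\varepsilon$. By Lemma 6, it suffices either to attain a constant multiple of $\sqrt R\,\Psi_\varepsilon$ or to show that $\sqrt R\,\Psi_\varepsilon\le C(1+T)\log M$.

Let $t=\max\{t_\varepsilon,\sqrt{(1+\varepsilon/2)T}\}$ and $m_0=\lfloor\varepsilon t/(9\varphi(t))\rfloor$. Choose $t_\varepsilon$ so large that $m_0\ge1$ and the $o(1)$ term in Lemma 7 is at most $\varepsilon/9$. Then
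$$t^2\asymp1+T\asymp\log(m_0+1),\qquad1-T/t^2\ge\varepsilon/3.$$
For $1\le m\le m_0$ and $S\ge t^5$, Lemma 7 gives regret at least $\varepsilon Sp/(9t)$.

*Case 1 ($M\le m_0$).* Take $m=M-1$ and $S=\sqrt R/8$. If $S\ge t^5$, the regret is at least
$$c\sqrt R\,Me^{-t^2/2}/t^2\ge c\sqrt R\,Me^{-(1+\varepsilon)T/2}.$$
If $S<t^5$, then $\sqrt R\,\Psi_\varepsilon\le Ct^6e^{t^2/2-(1+\varepsilon)T/2}\le C$.

*Case 2 ($M>m_0$).* Take $m=m_0$, so that $p\ge\varepsilon/18$. Put
$$k=\Big\lfloor\frac{\log M}{\log(m_0+1)}\Big\rfloor\asymp\frac{\log M}{t^2},\qquad S=\sqrt{\frac R{64k}}.$$
Then $kS/t\asymp\sqrt{R\log M}/(1+T)\ge\sqrt R\,\Psi_\varepsilon$. If $S\ge t^5$, the product of $k$ copies has regret at least $ckS/t$. If $S<t^5$, then $kS/t\le kt^4\le C(1+T)\log M$. ∎

### 7.3 The complete picture

**Corollary 2 (Critical temperature and optimal tuning).** Let $R\ge\log M$ and $T_c=\log(M^2R)$. The following statements hold for $\mathcal R$, and equally for $\mathcal R_{\rm sym}$.

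1. **At or above the threshold.** If $T\ge T_c$, then $\mathcal R\asymp T\log M$.
2. **Below the threshold.** If $T\le(1-\varepsilon)T_c$, then $\mathcal R\ge c_\varepsilon\min\{R^{\varepsilon/4},\sqrt R/T_c\}$.
3. **At the best temperature.**
$$\inf_{T>0}\mathcal R(T,M,R)\asymp\min\{T_c\log M,\ R^{1/4}(\log M)^{3/4}\}.$$

In particular, when $R\to\infty$ and $\log M=R^{o(1)}$, the worst-case regret is $R^{o(1)}$ at $T_c$ and at least a fixed positive power of $R$ at $(1-\varepsilon)T_c$.

*Proof.* For item 1, use $\sqrt R\,Me^{-T/2}\le1$ in (8), together with Lemma 6. For item 2, apply Theorem 3 with $\varepsilon/2$, and note that
$$\sqrt R\,Me^{-(1+\varepsilon/2)T/2}\ge(M\sqrt R)^{\varepsilon/2}.$$

The upper bound in item 3 is (8) at $T=T_c$ and at $T=(R/\log M)^{1/4}$. For the lower bound, use Theorem 3 with $\varepsilon=1/2$. If $T\ge T_c/4$, its first term suffices. Otherwise,
$$\sqrt R\,Me^{-3T/4}\ge(M^2R)^{1/4}\ge cR^{1/4}(\log M)^{3/4},$$
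while
$$(1+T)\log M+\frac{\sqrt{R\log M}}{1+T}\ge2R^{1/4}(\log M)^{3/4}.$$
These two bounds cover the two possible values of $\Psi_{1/2}$. ∎

## 8. Discussion

### 8.1 What the results establish

Inequality (1) does not extend to non-commuting smoothers, and no deterministic temperature recovers the rate $\log M$ in general. For $R\ge(\log M)^5$, Corollary 2 gives worst-case regret at least $c(\log M)^2$ at every temperature. The procedure of [6] attains $O(\log M)$ on the same class, so the two methods are separated in expectation.

Corollary 1 gives the positive counterpart. Adding the identity to the dictionary and using a logarithmic temperature yields leading constant one for every signal.

### 8.2 Temperature as a measure of non-commutation

For a given pair, $T^*$ depends only on the two matrices. It compares the rate at which their risk estimates cross with the distance between their outputs at the crossing. For commuting smoothers, nearby outputs force a slow crossing. In Example 2 the outputs stay at a fixed distance while the crossing becomes arbitrarily fast.

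### 8.3 Open directions

Three questions remain. The first is whether a temperature learned from the data, in the spirit of the trainable temperatures of [1], can improve on Corollary 2. The second is the exact factor in front of $Me^{-T/2}$, which the bounds determine only up to $e^{o(T)}$. The third is the extension of Theorem 1 to an exact threshold for any fixed dictionary with more than two members.

## 9. Conclusions

The risk of exponential weighting over general affine estimators is governed by the separation of the estimators and by a free energy. Separation alone suffices for projections and commuting smoothers. In the remaining cases the free energy covers the deficit outside a Gaussian tail event. That event sets the critical temperature at $\log(M^2R)$ and, together with the entropy cost, determines the best worst-case rate the method can reach.
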